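# Confidence Regions Restricted to Physical State Space: a Scaling Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the bound of Audenaert and Scheel on tomographic confidence regions. The bound states that restricting a Gaussian posterior to a convex set of physical states increases the confidence radius by at most the Mahalanobis distance from the mean to that set. Our proof measures distances with scaled copies of the candidate confidence region. It uses only convexity, the triangle inequality and the scaling of volume, and needs no auxiliary lemma. Omitting its last estimate gives a stronger bound, which is optimal over convex sets for every dimension and every distance.

## I. Introduction

Error bars in quantum tomography are complicated by the requirement that a density matrix be positive semi-definite. For an unrestricted Gaussian posterior, the confidence region is an ellipsoid whose radius can be read from a chi-squared table. Once the unphysical states are discarded, the posterior has to be renormalised, and the radius depends on an integral over state space. Suess *et al.* [2] have shown that finding optimal error regions under the positivity constraint is NP-hard in general. Approximations for large data sets are developed in Ref. [3].

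It is therefore useful to have a guarantee that requires no integration over state space. In their work on Kalman filter reconstruction, Audenaert and Scheel [1] proved that

$$
\mathcal M_{CR,phys}\le \mathcal M_{CR,unphys}+\mathcal M_{ML}. \tag{1}
$$

Here $\mathcal M_{CR,unphys}$ and $\mathcal M_{CR,phys}$ are the confidence radii before and after the restriction, and $\mathcal M_{ML}$ is the distance from the unrestricted mean to the maximum likelihood (MaxLik) state. Their proof, in Appendix A of Ref. [1], is the only earlier one we know. It cuts the physical set into infinitesimal cones, applies a correlation inequality on each, and averages the results.

We show here that the set need not be cut up at all. Instead we shrink and enlarge the candidate region about the MaxLik state. The volumes of these copies are known up to a single constant, and that constant cancels. Comparisons of this type are familiar in convex geometry [4, 5], and what we add is the observation that one of them yields (1) directly, in an optimal form.

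Section II fixes the notation, and Sec. III contains the complete proof. In Sec. IV we apply the same argument to a two-qubit example, and in Sec. V we compare it with earlier work. Optimality, which is not needed for (1), is proved in the Appendix.

## II. Theoretical Background

### A. Notations

The unrestricted posterior is a normal distribution with mean $\boldsymbol\mu$ and a covariance matrix $\boldsymbol\Sigma$ of rank $\nu\ge1$. It is supported on a real affine space of dimension $\nu$. As in Ref. [1], we use standardised coordinates on this space, in which the mean is the origin and the covariance is the identity. The posterior density on $\mathbb R^\nu$ is then proportional to $e^{-\|\mathbf x\|^2/2}$, and the Mahalanobis distance to the mean is the Euclidean norm $\|\mathbf x\|$.

The physical set $\mathcal P\subseteq\mathbb R^\nu$ may be any closed convex set of positive volume. The last condition merely ensures that the restricted posterior is defined. The MaxLik state $\mathbf a$ is the point of $\mathcal P$ nearest to the origin, and we abbreviate

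$$
m:=\|\mathbf a\|=\mathcal M_{ML}.
$$

The case $m=0$, where the mean is itself physical, is included.

### B. Confidence Regions

Before the restriction, $\|\mathbf x\|$ has the chi distribution with $\nu$ degrees of freedom. Its cumulative distribution function (CDF) is

$$
F(r):=\frac1Z\int_0^r \mathrm dt\; t^{\nu-1}e^{-t^2/2},\qquad Z:=\int_0^\infty \mathrm dt\; t^{\nu-1}e^{-t^2/2}.
$$

After the restriction, the CDF of $\|\mathbf x\|$ is

$$
G(s):=\frac{\int_{\mathcal P\cap\{\|\mathbf x\|\le s\}}\mathrm d\mathbf x\; e^{-\|\mathbf x\|^2/2}}{\int_{\mathcal P}\mathrm d\mathbf x\; e^{-\|\mathbf x\|^2/2}}.
$$

For a confidence value $0<p<1$, the radius $\mathcal M_{CR,unphys}$ is the solution of $F(r)=p$, and $\mathcal M_{CR,phys}$ is the smallest $s$ with $G(s)\ge p$. Following Ref. [1], we use the word "confidence" for posterior probability.

## III. Bounding the Physical Confidence Region

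**Theorem** (Audenaert and Scheel). *For every $r>0$,*

$$
G(m+r)\ge F(r). \tag{2}
$$

*In particular, taking $r=\mathcal M_{CR,unphys}$ gives the bound (1) at every confidence value.*

*Proof.* Consider the candidate region and its copies scaled about $\mathbf a$,

$$
C:=\{\mathbf x\in\mathcal P:\|\mathbf x\|\le m+r\},\qquad C_t:=\mathbf a+\frac tr\,(C-\mathbf a),\quad t\ge0.
$$

The set $C$ is compact and convex and contains $\mathbf a$, so the copies increase with $t$. Let $\tau(\mathbf x)$ be the smallest $t$ for which $\mathbf x\in C_t$, or $\infty$ if there is none. Then $\{\tau\le t\}=C_t$ has volume $ct^\nu$ for a constant $c$, and $\{\tau\le r\}=C$. We claim that

$$
\|\mathbf x\|\le m+\tau(\mathbf x)\ \text{ on } C,\qquad\quad \|\mathbf x\|\ge m+\tau(\mathbf x)\ \text{ on } \mathcal P\setminus C. \tag{3}
$$

If $\mathbf x\in C$, put $t=\tau(\mathbf x)\le r$. Then $\mathbf x=(1-\frac tr)\mathbf a+\frac tr\mathbf y$ for some $\mathbf y\in C$, and the triangle inequality gives $\|\mathbf x\|\le m+t$. If $\mathbf x\in\mathcal P\setminus C$, put $t=\|\mathbf x\|-m>r$. The point $(1-\frac rt)\mathbf a+\frac rt\mathbf x$ lies in $\mathcal P$ and has norm at most $m+r$, so it lies in $C$. This says that $\mathbf x\in C_t$, that is, $\tau(\mathbf x)\le t$.

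Now let $I$ and $J$ be the integrals of $e^{-\|\mathbf x\|^2/2}$ over $C$ and over $\mathcal P\setminus C$, respectively. The latter set is contained in $\{r<\tau<\infty\}$. From (3) and $\operatorname{vol}\{\tau\le t\}=ct^\nu$ we get

$$
\begin{aligned}
I&\ \ge\ c\nu\int_0^r \mathrm dt\;t^{\nu-1}e^{-(m+t)^2/2}\ \ge\ \kappa\,F(r),\\
J&\ \le\ c\nu\int_r^\infty \mathrm dt\;t^{\nu-1}e^{-(m+t)^2/2}\ \le\ \kappa\,\bigl(1-F(r)\bigr),
\end{aligned}\tag{4}
$$

with $\kappa:=c\nu Z e^{-m^2/2-mr}$. The last step in each line just replaces the factor $e^{-mt}$ by $e^{-mr}$. Hence $(1-F(r))\,I\ge F(r)\,J$, which rearranges to $G(m+r)=I/(I+J)\ge F(r)$. $\square$

**Remarks.**

1. Inequality (2) is the full comparison of CDFs reached at the end of Appendix A of Ref. [1]. Whenever $\mathcal M_{ML}\le\mathcal M_{CR,unphys}$, it also gives the second bound of that paper, $\mathcal M_{CR,phys}\le2\mathcal M_{CR,unphys}$.

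2. If we stop at the middle expressions in (4), the same rearrangement gives
$$
G(m+r)\ \ge\ F_m(r):=\frac{\int_0^r \mathrm dt\;t^{\nu-1}e^{-(m+t)^2/2}}{\int_0^\infty \mathrm dt\;t^{\nu-1}e^{-(m+t)^2/2}}. \tag{5}
$$
For $m>0$ the factor $e^{-mt}$ is strictly decreasing, so $F_m(r)>F(r)$. We show in the Appendix that no larger function of $\nu$, $m$ and $r$ can replace $F_m(r)$.

3. The proof never uses the fact that $\mathbf a$ is the nearest point. It applies unchanged to any physical state $\mathbf a$, with $m=\|\mathbf a\|$, such as an approximate MaxLik solution.

## IV. Application: Two-Qubit State Reconstruction

The only property of the norm needed for (3) is convexity, so we may repeat the argument with $\|\mathbf x\|^2$ in its place. This gives a bound that can be evaluated from standard tables.

Define $\tau$ from the region $C=\{\mathbf x\in\mathcal P:\|\mathbf x\|^2\le m^2+r\}$. The same two convex combinations show that $\|\mathbf x\|^2\le m^2+\tau(\mathbf x)$ on $C$, and that the reverse inequality holds on $\mathcal P\setminus C$. The middle integrands in (4) become $t^{\nu-1}e^{-(m^2+t)/2}$, which is proportional to the chi-squared density with $2\nu$ degrees of freedom. If $q_{2\nu}$ denotes the $p$-quantile of that distribution, we conclude that

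$$
\mathcal M_{CR,phys}^2\le \mathcal M_{ML}^2+q_{2\nu}. \tag{6}
$$

For two qubits, $\nu=15$. At $p=0.95$ we have $\mathcal M_{CR,unphys}\approx5.0$ and $q_{30}\approx43.8$. If the MaxLik state lies on the edge of the unrestricted confidence region, (1) bounds the physical radius by $10.0$, while (6) bounds it by $8.3$. For small $\mathcal M_{ML}$, (1) is the better of the two.

## V. Discussion

### A. Comparison to the Original Proof

From Ref. [1] we have kept the standardised coordinates, the choice of the MaxLik state as centre, and the use of the triangle inequality. The original proof needs four further ingredients:

1. Chebyshev's integral inequality, proved there by symmetrising a double integral, and a lemma on ratios of shifted Gaussian integrals deduced from it;
2. a decomposition of $\mathcal P$ by directions, with a representation of $G$ as a weighted average of directional CDFs;
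3. the angle condition at the nearest point of a convex set, and a trigonometric expression for the density along each ray;
4. a case distinction according to whether a ray first leaves $\mathcal P$ or the ball, followed by separate estimates to remove the two direction-dependent integration limits.

None of these appears in Sec. III. The function $\tau$ absorbs all dependence on direction, so that the shape of $\mathcal P$ enters (4) only through the number $c$. Moreover, we estimate the mass inside the region against the mass outside it, rather than against the total. The two integrals then run over opposite sides of $t=r$, and the monotonicity of $e^{-mt}$ does the work of the lemma.

### B. Relation to other Work

The function $\tau$ is a multiple of the Minkowski gauge of $C$ about $\mathbf a$, and (3) compares the graph of a convex function with a cone. Replacing a convex body by a cone that shares one of its sections is a classical device. It was used by Grünbaum [4] for half-spaces through the centroid. Kalai and Vempala [5] used it to bound the mean of a linear cost under a Boltzmann distribution on a convex body, and theirs is the closest precedent we know for our argument. The distribution of a gauge under a density that depends only on that gauge is also standard; see Remark 2.5 of Ref. [6] for the exponential case.

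Estimates for the mass of level sets of general log-concave densities can be found in Refs. [6–8], and Pereyra [9] has derived conservative Bayesian regions that need only the posterior mode. The bound (6) belongs to this family, and we claim no novelty for it. Such general estimates do not reduce to the exact chi radius at $m=0$, as (1) and (5) do.

## VI. Conclusion

We have derived the Audenaert–Scheel bound from one pointwise comparison and the scaling of volume. The same calculation gives the best guarantee that can be stated in terms of the dimension and the MaxLik distance alone. For a particular physical set, such as the density matrices of a given dimension, better bounds may exist, but they would have to use more than convexity.

## Appendix: Optimality of the bound (5)

We show that, for fixed $\nu$, $m$ and $r$, the infimum of $G(m+r)$ over all admissible $\mathcal P$ equals $F_m(r)$.

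*Proof.* Take a unit vector $\mathbf e$ and a number $0<\beta<1$. Let $D$ be the closed convex cone $\{\mathbf y:\langle\mathbf e,\mathbf y\rangle\ge\beta\|\mathbf y\|\}$, and put $\mathcal P=m\mathbf e+D$. For $\mathbf y\in D$,

$$
m+\beta\|\mathbf y\|\ \le\ \langle \mathbf e,m\mathbf e+\mathbf y\rangle\ \le\ \|m\mathbf e+\mathbf y\|\ \le\ m+\|\mathbf y\|. \tag{A1}
$$

In particular, $\mathcal M_{ML}=m$. Since $D$ is a cone with non-empty interior, $D\cap\{\|\mathbf y\|\le t\}$ has volume $bt^\nu$ with $b>0$. Using the lower bound of (A1) in the numerator of $G$ and the upper bound in its denominator, we obtain

$$
G(m+r)\ \le\ \frac{\int_0^{r/\beta}\mathrm dt\;t^{\nu-1}e^{-(m+\beta t)^2/2}}{\int_0^\infty \mathrm dt\;t^{\nu-1}e^{-(m+t)^2/2}}\ =\ \beta^{-\nu}F_m(r).
$$

Letting $\beta\to1$ and recalling (5) proves the claim. Intersecting $\mathcal P$ with ever larger balls about the origin shows that the infimum over compact sets is the same. $\square$
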